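\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of EF1 Existence for $2n$ Items with a Conflict Graph\\ of Maximum Degree at Most $2n/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods among $n$ agents when every bundle must be an independent set of a conflict graph with maximum degree $\Delta$. Markakis and Samaris showed that, for additive valuations, a complete EF1 allocation can be computed in polynomial time whenever $m\le 2n$ and $\Delta\le 2n/3$. We give a short, self-contained proof of this result. It keeps the outline of their algorithm, but replaces their analysis of a changing Hall violator by one invariant and one degree count. The proof applies to all monotone valuations. It also shows that, for $m\le 2n$ and $\Delta<n$, it suffices that the conflict graph has no subgraph $K_{2n-m+1,\,2n-2\Delta+1}$. This single condition covers all three of their existence theorems for general additive valuations.
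\end{abstract}

\section{Introduction}

Envy-freeness up to one good (EF1) \cite{Budish} is a standard fairness requirement for indivisible items. It allows an agent to envy another, provided that the envy disappears when some item is removed from the envied bundle. If all bundles are permitted, an EF1 allocation exists for any monotone valuations \cite{Lipton}. Much less is known when the bundles are constrained \cite{Suksompong}.

In this paper the constraints come from a \emph{conflict graph} on the items: no agent may receive two adjacent items. If all items have to be allocated, EF1 may then be unattainable, even when the number $n$ of agents exceeds the maximum degree $\Delta$ of the graph \cite{HH,IMY}. Markakis and Samaris \cite{MS} examined how existence depends on $n$, $\Delta$ and the number $m$ of items. Their main technical result \cite[Theorem 5]{MS} is a polynomial-time algorithm that finds a complete EF1 allocation for additive valuations when $m\le 2n$ and $\Delta\le 2n/3$. They also give counterexamples with $m\le 2n$ for every $n\ge4$ and $2n/3<\Delta<n$ \cite[Proposition 4]{MS}.

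Their proof, the only one we know of, follows a maximal Hall violator of maximum deficiency through the iterations of the algorithm. It distinguishes four kinds of iteration, and establishes a lemma and four structural claims by a simultaneous induction. Our aim is to reach the same conclusion more directly.

\subsection{Our contribution}

In Section~\ref{sec:main} we prove that a complete EF1 allocation can be computed in polynomial time when $m\le 2n$, $\Delta\le 2n/3$ and the valuations are monotone (Theorem~\ref{thm:main}). We use a simplified version of the algorithm of \cite{MS}, and no result of that paper is needed.

The following ideas are due to Markakis and Samaris. One round of Round Robin is followed by a matching. Each item missed by the matching joins a matched item, chosen in a sink component of the alternating-path digraph. If a pair formed in this way is envied, an envious agent takes it in exchange for her bundle, and the matching is recomputed.

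What is new is the analysis. We keep the items of the pairs that agents have taken as vertices of the digraph, and maintain a single invariant: \emph{as long as the matching misses an item, no alternating path leads from a taken pair to an agent who is still unmatched.} Under this invariant, one degree count shows that the missed items can be placed greedily. The invariant is restored after an exchange by shifting the matching along at most two paths. We therefore need no Hall violators, no second matching problem and no envy cycle elimination, and termination follows just from the fact that exchanges make agents better off.

The assumption $\Delta\le 2n/3$ enters in only one lemma. In Section~\ref{sec:further} we use this to replace it, for $m\le 2n$ and $\Delta<n$, by the absence of a subgraph $K_{2n-m+1,\,2n-2\Delta+1}$ (Theorem~\ref{thm:general}). This contains the guarantees of Theorems 4, 5 and 6 of \cite{MS}.

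\subsection{Further related work}

Conflict graphs were brought into fair division by Chiarelli et al.\ \cite{Chiarelli}, and Hummel and Hetland \cite{HH} began the study of complete EF1 allocations in this model. Igarashi et al.\ \cite{IMY} and Equbal et al.\ \cite{Equbal} consider maximal allocations, which may leave items unassigned. Yoneda and Yoneda \cite{YY} instead permit a limited number of violated conflicts. For agents who share one monotone additive valuation, Haviv \cite{Haviv} uses strong colorings to obtain complete EF1 allocations for any number of items when $\Delta\ge1$ and $n\ge 3\Delta-1$. For agents with different valuations, \cite{MS} is the closest work to ours; it also treats ordered and tiered valuations, which we do not revisit.

Letting agents trade their bundles for envied sets of unallocated items is a known technique in the unconstrained setting, see Chaudhury et al.\ \cite{Charity}. The facts about alternating paths that we use are classical \cite{LP}.

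\section{Preliminaries}

An instance consists of a set $N$ of $n$ agents, a set $M$ of $m$ items, a valuation $v_i$ for each $i\in N$, and a graph $G$ on $M$ with maximum degree $\Delta$. Valuations are \emph{monotone}, that is, $v_i(S)\le v_i(T)$ for $S\subseteq T\subseteq M$, and are accessed by value queries. Additive valuations with nonnegative item values are a special case. Two distinct items \emph{conflict} if they are adjacent in $G$, and are \emph{compatible} otherwise. Throughout, we write
\[
d=n-\Delta .
\]

An \emph{allocation} $A=(A_1,\dots,A_n)$ consists of disjoint independent sets of $G$, so allocations are feasible by definition. It is \emph{complete} if these bundles cover $M$. Agent $i$ \emph{envies} a set $S\subseteq M$ if $v_i(S)>v_i(A_i)$.

\begin{definition}
An allocation $A$ is EF1 if for all $i,j\in N$ with $A_j\ne\emptyset$ there is $g\in A_j$ such that $i$ does not envy $A_j\setminus\{g\}$.
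\end{definition}

\subsection{Tools from matching theory}

Suppose that the items are divided into \emph{heads} and \emph{tails}. A \emph{matching} $\mu$ is a set of disjoint pairs, each consisting of a head $x$ and a compatible tail $\mu(x)$, the \emph{partner} of $x$. The \emph{auxiliary graph} is the digraph on $M$ with an arc from each tail to every head compatible with it, and an arc from each matched head to its partner. Paths are simple and may consist of one vertex. An item is \emph{stuck} if no path leads from it to an unmatched head.

Let $Q$ be a path that starts at a head or at an unmatched tail, and ends at an unmatched head. To \emph{shift} along $Q$, we remove the pairs $\{x,\mu(x)\}$ that lie on $Q$ and match each tail of $Q$ to the head that follows it. The result is a matching. If $Q$ starts at a tail, all items on $Q$ are now matched. If $Q$ starts at a head, that head is now the only unmatched item on $Q$, and the set of matched tails is unchanged.

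\begin{proposition}\label{prop:stuck}
\begin{itemize}
\item[(i)] If a set of items contains no unmatched head and no arc leaves it, then all its items are stuck. The set of all stuck items has both properties.
\item[(ii)] A stuck tail conflicts with every head that is not stuck.
\item[(iii)] Stuck items remain stuck after a shift.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) is immediate from the definition, and (ii) holds because no arc leaves the set of stuck items. A path to an unmatched head avoids this set, so a shift does not change the partners of its heads. Now (iii) follows from (i).
\end{proof}

\section{Monotone Valuations and at Most $2n$ Items}\label{sec:main}

\begin{theorem}\label{thm:main}
If the valuations are monotone, $m\le 2n$ and $\Delta\le 2n/3$, then Algorithm~\ref{alg} returns a complete EF1 allocation in polynomial time.
\end{theorem}

If $m\le n$, it is enough to give each item to a different agent. We therefore assume $n<m\le 2n$.

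\subsection{Bases, offers and the algorithm}

Consider an allocation in which every bundle has one or two items. Its heads are the items that form one-item bundles, and all other items are tails. A tail is \emph{locked} if it lies in a two-item bundle, and \emph{free} if it is unallocated. If $p$ bundles have two items, there are $n-p$ heads, $2p$ locked items and $m-n-p$ free items.

\begin{definition}
Such an allocation $A$ is a \emph{base} if nobody envies $\{g\}$ for any tail $g$. A \emph{matching of $A$} is a matching that uses no locked item. For a base $A$ and a matching $\mu$ of $A$, the pair $(A,\mu)$ is \emph{good} if every locked item is stuck or every free item is matched.
\end{definition}

One round of Round Robin, in which the agents in turn pick a most valuable remaining item, produces a base. It has no locked items, so it is good together with the empty matching.

Let $P$ be a pair of compatible free items of a base $A$. To \emph{offer} $P$, we put it on the table, and as long as some agent envies the set on the table, she swaps her bundle for it. Let $A'$ be the resulting allocation and $B$ the set left on the table. The swaps permute the sets $A_1,\dots,A_n,P$, so $B$ is one of these and the others are the bundles of $A'$. Moreover, \emph{$A'$ is a base}. Indeed, no agent is worse off, a head becomes a tail only if it is the single item of $B$, and nobody envies $B$.

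\begin{algorithm}[ht]
\caption{Match and Offer}\label{alg}
\begin{algorithmic}[1]
\State If $m\le n$, give each item to a different agent and stop.
\State Let $A$ be the result of one round of Round Robin, and let $\mu=\emptyset$.
\Loop
  \While{some unmatched free item is not stuck}\label{l:while}
    \State Shift along a path from this item to an unmatched head.
  \EndWhile
  \State Let $y_1,\dots,y_k$ be the unmatched free items. If $k\ge1$, choose heads $x_1,\dots,x_k$ by Lemma~\ref{lem:place}.\label{l:place}
  \If{some pair $\{y_j,\mu(x_j)\}$ is envied}
    \State Offer this pair, and replace $(A,\mu)$ by the pair $(A',\mu')$ of Lemma~\ref{lem:repair}.
  \Else
    \State Add $\mu(x)$ to the bundle of each matched head $x$, and $y_j$ to the bundle of $x_j$ for each $j$.\label{l:finish}
    \State \Return the resulting allocation.
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Placing the unmatched items}

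The first lemma is the only place where we use $\Delta\le 2n/3$, in the equivalent form $\Delta\le 2d$.

\begin{lemma}\label{lem:few}
Let $\mu$ be a matching of a base $A$. If some free item is unmatched, then at most $2d$ tails are stuck.
\end{lemma}

\begin{proof}
There are at least as many heads as free items, so some head is unmatched. It conflicts with every stuck tail by Proposition~\ref{prop:stuck}(ii), and it has at most $\Delta\le 2d$ conflicts.
\end{proof}

\begin{lemma}\label{lem:place}
Let $\mu$ be a matching of a base $A$ with $p$ two-item bundles, and let $y_1,\dots,y_k$ be the unmatched free items. Suppose that $k\ge1$, and that all $y_j$ and all locked items are stuck. Then:
\begin{itemize}
\item[(i)] At least $d+p+1$ tails are stuck.
\item[(ii)] One can find in polynomial time distinct stuck heads $x_1,\dots,x_k$, each reachable from every stuck item, such that every set $\{x_j,\mu(x_j),y_j\}$ is independent.
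\end{itemize}
\end{lemma}

\begin{proof}
Let $L$ be the set of stuck heads and put $q=d-p$. The partners of the heads in $L$, the items $y_j$ and the locked items are $|L|+k+2p$ distinct stuck tails. By Lemma~\ref{lem:few},
\begin{equation}\label{eq:count}
|L|\le 2q-k .
\end{equation}
In particular $q\ge1$. Say that a tail \emph{fits} a head $x$ if it conflicts neither with $x$ nor with the partner of $x$, if there is one. Each conflict of a tail rules out at most one head, so every tail fits at least $(n-p)-\Delta=q$ heads. For a stuck tail, all these heads lie in $L$. Hence $|L|\ge q$, and at least $q+1+2p=d+p+1$ tails are stuck. This proves (i).

Choose $z\in L$ so that the set $K\subseteq L$ of heads reachable from $z$ is as small as possible. By minimality, every head in $K$ reaches all of $K$. The set $K$ contains the heads that $\mu(z)$ fits, so $|K|\ge q$, and \eqref{eq:count} gives $|L\setminus K|\le q-k$. Consequently,
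\begin{center}
every stuck tail fits at least $k$ heads of $K$.
\end{center}
Thus every stuck tail reaches all of $K$, and so does every stuck head, through its partner. For $j=1,\dots,k$ in turn, let $x_j$ be a head of $K$ that $y_j$ fits and that has not been chosen before. Finding $K$ takes one graph search per head.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first show that goodness can be restored after an offer.

\begin{lemma}\label{lem:repair}
In the setting of Lemma~\ref{lem:place}, let $A'$ be the base obtained by offering one of the pairs $P=\{y_j,\mu(x_j)\}$. Then one can find in polynomial time a matching $\mu'$ of $A'$ such that $(A',\mu')$ is good.
\end{lemma}

\begin{proof}
Write $x=x_j$. Let $D$ be the auxiliary graph of $(A,\mu)$, let $C$ be its set of stuck items, and let $B$ be the set left on the table. If $B=P$, then $A$ and $A'$ have the same bundles and we take $\mu'=\mu$. Otherwise $B$ is a bundle of $A$. In passing to $A'$, the items of $P$ become locked, the items of $B$ become free, and nothing else changes its status.

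\medskip\noindent\emph{Case 1: $B$ meets $C$, or $k\ge2$.}
Choose $g\in B\cap C$ if possible, and otherwise let $g=y_\ell$ for some $\ell\ne j$. By Lemma~\ref{lem:place}(ii), $D$ has a path $Q$ from $g$ to $x$, and it lies within $C$. No arc enters an unmatched tail, and the only arc entering $\mu(x)$ comes from $x$. So $Q$ avoids $P$, and all its tails are free in $A'$.

Remove $\{x,\mu(x)\}$ from $\mu$ and shift along $Q$. If $B$ consists of a head that is still matched, unmatch it; this happens only if that head is outside $C$. We obtain a matching $\mu'$ of $A'$ in which every head of $A'$ that lies in $C$ has a partner in $C$, and this partner is a tail of $A$.

Let $C'$ be $C$ with the item of $B$ removed if $|B|=1$, and let $C'=C$ otherwise. In the auxiliary graph of $(A',\mu')$, the heads of $C'$ are matched within $C'$, and the tails of $C'$ have gained no outgoing arcs, since $A'$ has no new heads. So no arc leaves $C'$, and all its items are stuck by Proposition~\ref{prop:stuck}(i). The set $C'$ contains $P$ and all locked items of $A$. Hence $(A',\mu')$ is good.

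\medskip\noindent\emph{Case 2: $B$ does not meet $C$, and $k=1$.}
All locked items of $A$ lie in $C$, so $B=\{a\}$ for a head $a$ that is not stuck. Shift along a path of $D$ from $a$ to an unmatched head. This path avoids $C$, so the pair $\{x,\mu(x)\}$ is unaffected. Removing that pair gives a matching $\nu$ of $A'$ in which $a$ is the only unmatched free item.

By Proposition~\ref{prop:stuck}(ii) and Lemma~\ref{lem:place}(i), the item $a$ conflicts with at least $d+p+1$ tails of $A$, none of which is a head of $A'$. Among the $n-p-1$ heads of $A'$, it is therefore compatible with at least
\[
(n-p-1)-\bigl(\Delta-(d+p+1)\bigr)=2d .
\]
If $a$ were stuck for $(A',\nu)$, these heads would all be matched, and their partners together with $a$ would be at least $2d+1$ stuck tails. This contradicts Lemma~\ref{lem:few}. So we can shift $\nu$ along a path from $a$ to an unmatched head, after which every free item is matched.
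\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The pair $(A,\mu)$ is good initially. The shifts in the loop of line~\ref{l:while} keep it good, by Proposition~\ref{prop:stuck}(iii). Hence Lemma~\ref{lem:place} applies whenever line~\ref{l:place} is reached with $k\ge1$, and by Lemma~\ref{lem:repair} the pair is good again after each offer.

Every swap strictly increases the value of one agent, and no value ever decreases. There are $O(n^2)$ sets of one or two items, so there are $O(n^3)$ swaps in total. Each iteration of the main loop except the last contains a swap. Apart from the swaps, an iteration takes polynomial time, since each shift in the loop of line~\ref{l:while} enlarges the matching. Thus the algorithm reaches line~\ref{l:finish} in polynomial time.

The allocation formed there is complete, and its bundles are independent by the definition of a matching and Lemma~\ref{lem:place}(ii). From each bundle remove its head, or either item if it is a locked pair. What remains is the empty set, a single tail, or a pair $\{y_j,\mu(x_j)\}$. Nobody envies such a set in the base $A$, and by monotonicity nobody envies it after receiving further items. The allocation is therefore EF1.
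\end{proof}

\subsection{Further consequences}\label{sec:further}

\begin{theorem}\label{thm:general}
Suppose that the valuations are monotone, $m\le 2n$, $\Delta<n$, and $G$ does not contain $K_{2n-m+1,\,2n-2\Delta+1}$ as a (not necessarily induced) subgraph. Then Algorithm~\ref{alg} returns a complete EF1 allocation in polynomial time.
\end{theorem}

\begin{proof}
Only Lemma~\ref{lem:few} needs a new argument. The heads outnumber the free items by $2n-m$. So if some free item is unmatched, at least $2n-m+1$ heads are unmatched. Each of them conflicts with every stuck tail, so $2d+1$ stuck tails would give the excluded subgraph.
\end{proof}

The excluded subgraph has vertices of degree $2n-m+1$ and of degree $2n-2\Delta+1$. It is therefore absent whenever $m\le 2n-\Delta$ or $\Delta\le 2n/3$, which gives the guarantees of Theorems 4 and 5 of \cite{MS}. For $m=2n-\Delta+1$ the subgraph is $K_{\Delta,\,2n-2\Delta+1}$, and we recover that of their Theorem 6.

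\section{Conclusions}

For $m\le2n$ and $\Delta\le 2n/3$, the existence of complete EF1 allocations follows from keeping the locked items stuck and counting the stuck tails. The argument compares only sets of at most two items, which is why additivity is not needed. It does rely on there being at least as many heads as free items, so it does not settle the question, raised in \cite{MS}, of what happens for $m>2n$. It would also be interesting to know whether the subgraph excluded in Theorem~\ref{thm:general} can be enlarged when $\Delta>2n/3$ and $2n-\Delta+1<m\le 2n$.

\end{document}
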